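\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts}

\newtheorem{theorem}{Theorem}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\e{\varepsilon}
\def\vt{\vartheta}
\def\dd{{\rm d}}
\def\sgn{\mathop{\rm sgn}}

\begin{document}

\title{On the Worst-Case Learning Time for a Small-Noise Backward SDE with
Long Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kutoyants and Zhou showed that the solution $Y_t$ of a Markovian backward SDE,
whose forward equation has an unknown trend parameter and noise of size $\e$,
can be approximated on a fixed interval $[0,T]$ with mean square error of order
$\e^2$. We find what replaces this rate when $T$ grows. We consider a class of
smooth scalar models with a confining time-dependent trend, uniformly
increasing in the parameter, a generator $g(y)+h(z)$ with $g$ nonincreasing,
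and a terminal function with quadratically decaying derivative. If $t$ and
$\tau=T-t$ lie between $1$ and a fixed power of $1/\e$, the worst minimax risk
in this class has the exact order $\min(1,H/t)$. The learning time $H$ grows
with $\tau$ first exponentially, then linearly, and for $\tau>\e^{-2}$ as
$(\tau/\e)^{2/3}$. In the last regime the same order is exact for $Z_t$.
\end{abstract}

\section{Introduction}

Suppose that we observe the {\it forward} process
\begin{equation}
\label{1}
\dd X_s=S(\vt,s,X_s)\,\dd s+\e\sigma(s,X_s)\,\dd W_s,\qquad X_0=0,\quad
0\le s\le T,
\end{equation}
where $\vt$ is unknown. The object to be recovered is the solution of the {\it
backward} equation (BSDE)
\begin{equation}
\label{2}
\dd Y_s=-f(Y_s,Z_s)\,\dd s+Z_s\,\dd W_s,\qquad Y_T=\Phi(X_T).
\end{equation}
It is known (see El Karoui, Peng and Quenez \cite{EPQ}) that
$Y_s=u(s,X_s,\vt)$ and $Z_s=\e\sigma(s,X_s)u'_x(s,X_s,\vt)$, where
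\begin{equation}
\label{3}
u'_s+Su'_x+\frac{\e^2\sigma^2}{2}u''_{xx}+f\left(u,\e\sigma u'_x\right)=0,
\qquad u(T,x,\vt)=\Phi(x).
\end{equation}
An approximation of $(Y_t,Z_t)$ may use only $X^t=(X_s,\,0\le s\le t)$.

This problem was posed by Kutoyants and Zhou \cite{KZ}. For fixed $t,T$ and
$\e\to0$ they obtained the local minimax risk
$\e^2\dot u^2/{\rm I}_t\,(1+o(1))$ for $Y_t$, and attained it by substituting a
one-step MLE into $u$. Here the dot is the derivative in $\vt$ and
$\e^{-2}{\rm I}_t$ is the Fisher information. Later works treat a fixed ergodic
diffusion with $T\to\infty$, high frequency data and a hidden forward equation
(see Kutoyants \cite{K14}, \cite{K17}, Chernoyarov and Kutoyants \cite{CK}).

The work \cite{KZ} names two ways to a small error, $\e\to0$ and $T\to\infty$.
Both rest on estimating $\vt$ well and using the continuity of $u$ in $\vt$. We
ask how far this principle holds when the two limits are taken together. The
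error in $\vt$ is then of order $\e/\sqrt t$, but $u$ becomes more sensitive to
$\vt$ as the remaining time $\tau=T-t$ grows. Put
\begin{equation}
\label{4}
H=H_\e(\tau)=\begin{cases}
\e^2e^{2\tau},&1\le\tau\le\ln\frac1\e,\\[2pt]
1+\tau-\ln\frac1\e,&\ln\frac1\e<\tau\le\e^{-2},\\[2pt]
(\tau/\e)^{2/3},&\tau>\e^{-2}.
\end{cases}
\end{equation}
We work in the class ${\cal M}$ of smooth models with confining trend defined
by \eqref{6}--\eqref{8} below. We show that for any fixed $K$, small $\e$ and
$1\le t,\tau\le\e^{-K}$,
\begin{equation}
\label{5}
\sup_{\cal M}\;\inf_{\bar Y_t}\;\sup_\vt\;\Ex_\vt\left|\bar Y_t-Y_t\right|^2
\asymp\min\left(1,\frac{H_\e(\tau)}{t}\right).
\end{equation}
The sign $\asymp$ means that the ratio lies between two positive constants. For
$\tau\ge\e^{-2}$ the same relation holds for $Z_t$. So $H$ is the time for
which one has to observe the worst model before its BSDE can be approximated.

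For example, at $t=T/2$ the risk \eqref{5} is of order $\e^2$ for bounded $T$
and of order $1$ for $3\ln\frac1\e\le T\le\e^{-2}$. After that it decreases as
$(\e^2T)^{-1/3}$, and it is back at the level $\e^2$ only when $T$ is of order
$\e^{-8}$.

The main point is the third line of \eqref{4}. The first line reflects
Gronwall's lemma, and the second the Cram\'er--Rao type bounds of sensitivity
analysis (see, e.g., \cite{DKPP}). Bounds for the stationary response of a
homogeneous scalar diffusion can be found in \cite{GCH}. The third line says
that, for a confined diffusion with time-dependent trend, $\dot u$ grows at
most as $\tau^{1/3}\e^{-4/3}$ on these horizons and can grow that fast.

The closest result known to us concerns automata. Braverman, Garg and Zamir
\cite{BGZ} proved that the number of states needed to detect a bias
$n^{-\gamma}$ from $n$ coin tosses passes from logarithmic to polynomial at
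$\gamma=1/3$. In the lower bound we use their idea of a recursive majority vote
which needs no stack, and we show that a very small smooth perturbation of the
trend makes a scalar diffusion carry out such a vote. The matching upper bound
is obtained from two energy estimates for \eqref{3}.

\section{Main result}

Let $\Theta=[-1,1]$ and $f(y,z)=g(y)+h(z)$, and fix $L\ge12$. The class
${\cal M}$ consists of the models \eqref{1}--\eqref{2} in which
$S,\sigma,\Phi,g',h'$ are bounded together with their derivatives of all
orders, and
\begin{align}
\label{6}
&L^{-1}\le\dot S,\,\sigma\le L,\quad |S|\le L,\quad -L\le S'_x\le1,\quad
|\sigma'_s|+|\sigma'_x|\le L,\\
\label{7}
&S(\vt,s,x)\sgn x\le-1\quad\mbox{for }|x|\ge L,\\
\label{8}
&-L\le g'\le0,\quad h(0)=0,\quad |h'|+|h''|\le L,\quad
|\Phi'(x)|\le\frac{L}{1+x^2}.
\end{align}
The bound $S'_x\le1$ fixes the unit of time. The lower bound on $\dot S$ makes
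$\vt$ estimable at the rate $\e/\sqrt t$, and \eqref{7} confines the process.
The model is known to the statistician, and only $\vt$ is unknown.

By classical parabolic theory (\cite{LSU}, Chapters IV and V) the bounded
solution of \eqref{3} is smooth in $(s,x,\vt)$ and has bounded derivatives.
These bounds depend on $\e$ and $T$, and serve only to justify the
calculations. In Theorems \ref{T1} and \ref{T3} the constants $C$ and the range
of $\e$ depend only on $L$.

We first bound the sensitivity of the solution.

\begin{theorem}
\label{T1}
For every model of ${\cal M}$, all small $\e$, all $\tau=T-t\ge1$ and all
$x,\vt,\vt'$ we have
\begin{align}
\label{9}
&|\dot u(t,x,\vt)|+\e|\dot u'_x(t,x,\vt)|\le\frac{C\sqrt{H_\e(\tau)}}{\e}
\left(1+|x|+\e^2\ln\tau\right)^{1/3},\\
\label{10}
&|u(t,x,\vt)-u(t,x,\vt')|+\e|u'_x(t,x,\vt)|\le C.
\end{align}
\end{theorem}
{\bf Proof.} Put $a=\e^2\sigma^2$, $v=u'_x$ and
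$$
\mu=S+\e\sigma h'(\e\sigma v),\qquad
\nu=S+\e\sigma\int_0^1h'(\lambda\e\sigma v)\,\dd\lambda .
$$
Then $|\mu-\nu|\le La|v|/2$. Equation \eqref{3} reads
$u'_s+\nu u'_x+\frac a2u''_{xx}+g(u)=0$, and differentiation gives
\begin{align}
\label{11}
&v'_s+\left(\nu v+\tfrac a2v'_x\right)'_x+g'(u)v=0,&&v(T)=\Phi',\\
\label{12}
&\dot u'_s+\mu\dot u'_x+\tfrac a2\dot u''_{xx}+g'(u)\dot u=-\dot Sv,&&
\dot u(T)=0.
\end{align}
Let $U$ be the bounded solution of the linear equation
$U'_s+\nu U'_x+\frac a2U''_{xx}=0$ with $U(T,x)=L\arctan x$. Then
$|U|\le\pi L/2$, and $V=U'_x$ solves \eqref{11} without the last term. Since
$g'\le0$ and $|\Phi'|\le V(T)$, the Feynman--Kac formula gives $|v|\le V$.

Let $\xi_s$ be the diffusion with trend $\mu$ and diffusion coefficient $a$,
started from $x$ at time $t$. Denote by $p(s,y)$ and $F(s,y)$ the density and
the distribution function of $\xi_s$. Double integrals are taken over
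$[t,T]\times\RR$. By \eqref{12},
\begin{equation}
\label{13}
|\dot u(t,x,\vt)|\le L\iint p\,|v|\le L\iint pV .
\end{equation}

{\it Two energy estimates.} We claim that
\begin{equation}
\label{14}
\iint pV^2\le C\e^{-2},\qquad \iint p^2V\le C\e^{-2}.
\end{equation}
By It\^o's formula the bounded process $e^{2LU(s,\xi_s)}$ has the trend
$$
e^{2LU}\left[2L(\mu-\nu)V+2L^2aV^2\right]\ge L^2e^{2LU}aV^2 ,
$$
and the first estimate follows by taking expectations.

For the second we exchange the roles of $F$ and $U$, as suggested by Siegmund's
duality \cite{Si}. We have $F'_s=-\mu p+\frac12(ap)'_y$, and $F(1-F)$, $p$,
$p'_y$ have Gaussian tails. Two integrations by parts give
\begin{align*}
\frac{\dd}{\dd s}\int F(1-F)V\,\dd y
&=\int(1-2F)\left[\left(-\mu p+\tfrac12(ap)'_y\right)V
+p\left(\nu V+\tfrac a2V'_y\right)\right]\dd y\\
&=\int(1-2F)\left[(\nu-\mu)pV+\tfrac12(apV)'_y\right]\dd y\\
&\ge-\frac L2\int apV^2\,\dd y+\int ap^2V\,\dd y .
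\end{align*}
The integral on the left is nonnegative for $s>t$ and is at most $\pi L/4$ for
$s=T$. Integrating in $s$ and using the first estimate we obtain the second.

{\it The case $\tau>\e^{-2}$.} For small $\e$ we have $|\mu|\le2L$ everywhere
and $\mu\sgn y\le-1/2$ for $|y|\ge L$. Put $\kappa=(2L^2\e^2)^{-1}$ and
$\psi(y)=\cosh\kappa y$. Then
$$
\mu\psi'+\tfrac a2\psi''\le-\tfrac\kappa8\psi+3L\kappa\psi(L),
$$
and therefore
\begin{equation}
\label{15}
\Ex\,\psi(\xi_s)\le\psi(x)+24L\psi(L).
\end{equation}
For $R=|x|+L+\kappa^{-1}\ln\tau$ this gives $\Pb\{|\xi_s|>R\}\le C/\tau$. We
apply the H\"older inequality on $|y|\le R$ and the Cauchy--Schwarz inequality
on $|y|>R$:
\begin{align}
\nonumber
\iint pV&\le\Bigl(\iint pV^2\Bigr)^{1/3}\Bigl(\iint p^2V\Bigr)^{1/3}
(2R\tau)^{1/3}+C\Bigl(\iint pV^2\Bigr)^{1/2}\\
\label{16}
&\le C\e^{-4/3}(R\tau)^{1/3}.
\end{align}
This is the required bound on $\dot u$.

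{\it The case $\tau\le\e^{-2}$.} Differentiating \eqref{3} directly, we obtain
for $v$ a linear equation with the zero order coefficient
$S'_x+\e\sigma'_xh'+g'\le1+L^2\e$. Hence
\begin{equation}
\label{17}
|v(s,y)|\le Ce^{T-s}\qquad\mbox{for }T-s\le\ln\tfrac1\e .
\end{equation}
If $\tau\le\ln\frac1\e$, then \eqref{13} gives $|\dot u|\le Ce^\tau$. Otherwise
the last $\ln\frac1\e$ units of time contribute at most $C/\e$ to
$\iint p|v|$. By \eqref{14} and the Cauchy--Schwarz inequality the rest
contributes at most $C\e^{-1}(\tau-\ln\frac1\e)^{1/2}$. So the bound on
$\dot u$ is proved in all cases. It remains true, with the same $\tau$, at all
later initial times, since the integrals are then over a shorter interval.

{\it The remaining bounds.} Let $\bar u(s)$ solve $\bar u'=-g(\bar u)$,
$\bar u(T)=\Phi(0)$. The difference $u-\bar u$ satisfies a homogeneous linear
equation with trend $\nu$ and zero order coefficient in $[-L,0]$. Thus
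$|u-\bar u|\le\pi L/2$, which bounds the first term of \eqref{10}.

Let $x_s$ solve $x'_s=S(\vt,s,x_s)$, $x_t=x$, and substitute $y=x_s+\e z$ in
the equations for $u-\bar u$ and $\dot u$. On the cylinder
$Q=\{t\le s\le t+1,\ |z|\le1\}$ the new equations have coefficients bounded by
$C$ and the uniformly positive, uniformly Lipschitz leading coefficient
$\sigma^2/2$. The interior Sobolev estimate (\cite{LSU}, Chapter IV, \S10) and
the embedding theorem bound the $z$-derivative of a solution at $(t,0)$ by the
suprema over $Q$ of the solution and of the right-hand side. Therefore
$$
\e|v(t,x)|\le C,\qquad
\e|\dot u'_x(t,x,\vt)|\le C\sup_Q\left(|\dot u|+|v|\right).
$$
The first inequality holds at all times up to $T-1$. Together with \eqref{17}
it gives $|v|\le C\min(e^\tau,\e^{-1})\le C\e^{-1}\sqrt H$ on $Q$. This proves
Theorem \ref{T1}.

\bigskip

We now turn to the lower bound. Fix the following $C^\infty$ functions:
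\begin{itemize}
\item $\chi$, with $0\le\chi'\le2$, $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on
$[1,\infty)$;
\item an odd $\varphi$, with $0\le\varphi'\le1$, $\varphi(x)=x$ on
$[0,\frac12]$ and $\varphi=1$ on $[2,\infty)$;
\item an odd $\zeta$, with $|\zeta'|\le1$, $0\le\zeta\le1$ on $[0,\infty)$,
$\zeta(x)=x$ on $[0,\frac12]$ and $\zeta=0$ on $[2,\infty)$;
\item $S_0(x)=-3\chi\left(\frac{|x|-10}{2}\right)\sgn x$.
\end{itemize}
We use only models of the form
\begin{equation}
\label{18}
\dd X_s=\left[\vt+S_0(X_s)+b(s,X_s)\right]\dd s+\e\,\dd W_s,\qquad f=0,\quad
\Phi=\varphi .
\end{equation}
Here $b$ is smooth, vanishes for $|x|\ge10$ and satisfies $|b|,|b'_x|\le1$.
These models belong to ${\cal M}$.

\begin{theorem}
\label{T2}
Fix integers $K,k\ge1$. There are $c,\e_0>0$ with the following property. For
$\e\le\e_0$ and $1\le t,\tau\le\e^{-K}$ there is a model \eqref{18}, with $b$
depending on $\e,t,\tau$, in which all estimators $\bar Y_t$ based on $X^t$
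satisfy
\begin{equation}
\label{19}
\sup_{0\le\vt\le\e}\Ex_\vt\left|\bar Y_t-Y_t\right|^2\ge
c\min\left(1,\frac{H_\e(\tau)}t\right).
\end{equation}
If $\tau\ge\e^{-2}$, then $b$ and its partial derivatives up to order $k$ can
be taken bounded by $\sqrt\e$. For $\tau\ge\e^{-2}$ there is also a model
\eqref{18}, without this smallness, in which \eqref{19} holds for $Z_t$ in
place of $Y_t$.
\end{theorem}
{\bf Proof.} The constants $c,C$ may now depend on $K$ and $k$. We call a
quantity {\it negligible}, and denote it by $\eta$, if it is uniformly
$O(\e^j)$ for every $j$. A sum of polynomially many such terms is negligible.
The right-hand side of \eqref{19} is at least $c\e^{K+2}$, so it absorbs them.
We shall often use the comparison theorem: solutions of \eqref{18} driven by
the same $W$ are nondecreasing in the initial point and in the trend.

\medskip

{\it Step 1. Reduction to two points.} Let $0<\vt_1\le\e/\sqrt t$. Write the
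target as $A(X_t,\vt)$ and put $D(x)=A(x,\vt_1)-A(x,0)$. Under $\Pb_0$ the
likelihood ratio of $\vt_1$ to $0$ is
${\cal L}=\exp\{\vt_1W_t/\e-\vt_1^2t/(2\e^2)\}$, which exceeds $1/2$ when
$W_t\ge0$. For any estimator $\bar A$ the sum of the risks at $0$ and $\vt_1$
is at least $\frac12\Ex_0\left[D(X_t)^2\min(1,{\cal L})\right]$. Hence
\begin{equation}
\label{20}
\max_{\vt\in\{0,\vt_1\}}\Ex_\vt\left|\bar A-A(X_t,\vt)\right|^2\ge
\frac18\,\Ex_0\left[D(X_t)^2;\,W_t\ge0\right].
\end{equation}
Suppose in particular that $b=-\zeta$ on $[0,t]$. Under $\Pb_0$, outside an
event of negligible probability, $X$ coincides on $[0,t]$ with the
Ornstein--Uhlenbeck process $\e\int_0^se^{s'-s}\,\dd W_{s'}$. Its value at $t$
has variance in $[\e^2/3,\e^2/2]$ and is positively correlated with $W_t$. So
for $|D|\le C$
\begin{equation}
\label{21}
\Ex_0\left[D(X_t)^2;\,W_t\ge0\right]\ge\frac c\e\int_0^\e D(x)^2\,\dd x-\eta .
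\end{equation}

\medskip

{\it Step 2. Short horizons.} Let $\tau\le c_1\e^{-2}$, where the absolute
constant $c_1<1/2$ is chosen below. Let $q$ be the largest number in $[0,\tau]$
with
\begin{equation}
\label{22}
\e^2e^{2q}(1+\tau-q)\le2c_1 ;
\end{equation}
note that $q=0$ satisfies this. Take
$$
b=\lambda(s)\zeta(x),\qquad\lambda(s)=-1+\chi(s-t)+\chi(s-T+q).
$$
For $s\ge t$ the function $\Lambda(s)=\int_s^T\lambda$ is at least $-1$ and
differs from $\min(q,T-s)$ by at most $2$. Hence
$M=\int_t^Te^\Lambda\asymp e^q(1+\tau-q)$. Until it leaves
$[-\frac12,\frac12]$, the solution started from $x\in[0,\e]$ at time $t$ equals
$$
e^{-\Lambda(s)}\left[xe^{\Lambda(t)}+\e\int_t^se^\Lambda\,\dd W\right]
+\vt e^{-\Lambda(s)}\int_t^se^\Lambda .
$$
By \eqref{22} the martingale in brackets has second moment at most $Cc_1$, with
an absolute $C$. By Doob's inequality we can fix $c_1$ so that the first term
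stays in $[-\frac14,\frac14]$ with probability at least $1/2$. For
$\vt_1=\min\left(\e/\sqrt t,(4eM)^{-1}\right)$ the second term is at most
$1/4$.

On this event the values of $\varphi(X_T)$ for $\vt_1$ and for $0$ differ by
$\vt_1M$. Elsewhere their difference is nonnegative. So for $A=u(t,\cdot,\cdot)$
we have $D\ge\vt_1M/2$ on $[0,\e]$, and \eqref{20}, \eqref{21} give the lower
bound $c\min(1,\e^2M^2/t)-\eta$.

By \eqref{22}, $q\le\ln\frac1\e$. If $q=\tau$, then
$\e^2M^2\asymp\e^2e^{2\tau}=H$. If $q<\tau$, then \eqref{22} is an equality and
$\e^2M^2\asymp1+\tau-q\ge H$. Thus \eqref{19} holds. From now on
$\tau>c_1\e^{-2}$.

\medskip

{\it Step 3. A scheme which amplifies a bias.} This step is an order preserving
version of the recursive majority of \cite{BGZ}. A {\it scheme} acts on an
ordered row of cells, one of which holds a token. In one {\it operation} a
prescribed cell is split into two adjacent cells, and then prescribed blocks of
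adjacent cells are merged. If the token is in the cell being split, it goes to
the right with probability $(1+\beta)/2$, where $0\le\beta<1$, and otherwise to
the left. The scheme starts with one cell and ends with two, which have the
values $-1$ (left) and $+1$ (right).

Fix an odd $m\ge1$. The scheme ${\cal S}_0$ is a single split. The scheme
${\cal S}_j$ performs $m^2$ steps of a random walk started at $0$ and stopped
at $\pm m$. Its cells are the possible positions of the walk. To make one step
we apply ${\cal S}_{j-1}$ in turn to each of the at most $m$ cells with
positions in $(-m,m)$. Then we merge the cells which represent the same
position; they are adjacent. Since $m$ is odd, the final position $\Sigma$ is
not zero. At the end we merge all negative positions and all positive
positions.

Each level multiplies the number of operations by at most $m^3$. It adds at
most $2m+2$ to the number of cells present at one time, because only one copy
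of ${\cal S}_{j-1}$ runs at any moment. So ${\cal S}_d$ has at most $m^{3d}$
operations and at most $2+(2m+2)d$ simultaneous cells.

Let $\beta_j$ be the mean final value in ${\cal S}_j$, and write
$\beta_{j-1}=\tanh\gamma$. A path of the walk ending at $i$ is $e^{2\gamma i}$
times as probable as its mirror image. Hence the position $\Sigma_l$ after $l$
steps satisfies $\Ex\left[\Sigma_l;|\Sigma_l|<m\right]\ge0$, and
$$
\Ex\left(\Sigma_{l+1}^2-\Sigma_l^2\right)
=\Ex\left[1+2\beta_{j-1}\Sigma_l;\,|\Sigma_l|<m\right]\ge\Pb\{|\Sigma|<m\}.
$$
Thus $\Ex\Sigma^2\ge m^2\Pb\{|\Sigma|<m\}$. Since also
$\Ex\Sigma^2\ge m^2\Pb\{|\Sigma|=m\}$, we get $\Ex\Sigma^2\ge m^2/2$ and
$\Ex|\Sigma|\ge m/2$. The same reflection and the concavity of $\tanh$ give
$$
\beta_j=\Ex\tanh(\gamma|\Sigma|)\ge\frac{\Ex|\Sigma|}m\tanh(\gamma m)
\ge\frac13\min(1,m\beta_{j-1}).
$$
By induction the mean final value $G(\beta)=\beta_d$ satisfies
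\begin{equation}
\label{23}
G(0)=0,\qquad G(\beta)\ge3^{-d}\min(1,m^d\beta).
\end{equation}

We choose
$$
\Delta=\frac{c_1}{4\e^2},\quad n=\Bigl\lfloor\frac\tau{4\Delta}\Bigr\rfloor\ge1,
\quad N=\bigl\lceil\e^{-1/(4k)}\bigr\rceil,\quad r=\frac1{10N},\quad d=4kK,
$$
and let $m$ be the largest odd number with $m^{3d}\le n$. Then
$m^d\ge3^{-d}n^{1/3}$ and $m\le N^{1/3}$. So for small $\e$ the scheme
${\cal S}_d$ has at most $n$ operations and fewer than $N$ simultaneous cells.
It remains to make the diffusion execute it. Below $0\le\vt\le\e^2$.

\medskip

{\it Step 4. Traps.} Let $J\subset[-9,9]$ be a closed interval, possibly a
point, with endpoints on the grid $N^{-1}\mathbb Z$. Let $y\in J$ be a grid
point. The {\it trap} $(J,y)$ is the function
$$
-\varphi\left(\frac{2(x-y)}r\right)\,
\chi\left(5-\frac{{\rm dist}(x,J)}r\right).
$$
It equals $-\sgn(x-y)$ when $|x-y|\ge r$ and ${\rm dist}(x,J)\le4r$. Traps with
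disjoint intervals do not overlap.

A {\it phase} is a time interval $[s_0,s_1]$ on which
$$
b(s,x)=\e\,\chi(s-s_0)\,\chi(s_1-s)\,B(x),
$$
where $B$ is a sum of traps with disjoint intervals. A function $b$ made of
consecutive phases is smooth. Its derivatives up to order $k$ are bounded by
$C\e r^{-k}\le C\e^{3/4}\le\sqrt\e$.

Outside an event of negligible probability,
$$
|W_s-W_{s'}|\le\frac r{10\e}+\frac{|s-s'|}4\qquad\mbox{for all }s,s'\in[0,T].
$$
To see this, apply $\Pb\{\sup_s(W_s-s/4)>z\}=e^{-z/2}$ with $z=r/(40\e)$ to the
increments of $\pm W$ after each integer time. We argue on this event. If $X$
stays during a part $[s',s]$ of a phase in a region where $B=-1$, then
\begin{equation}
\label{24}
X_s-X_{s'}\le\frac r5-\frac\e2(s-s'),
\end{equation}
and symmetrically where $B=1$. So $X$ cannot travel more than $r/5$ against the
field, and it follows the field with speed at least $\e/2$ up to this error. We
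obtain the following property.

\smallskip
\noindent(T) {\it If $X$ is within $2r$ of $J$ at some moment of a phase
containing the trap $(J,y)$, then it stays within $3r$ of $J$ until the phase
ends. After the time $50/\e$ has passed it stays within $2r$ of $y$.}
\smallskip

We represent cells by grid points. The token is in the cell $y$ if
$|X-y|\le2r$. By (T) the trap $(\{y\},y)$ holds a cell. In a phase of length
$50/\e$ the trap $(J,y)$ moves all the cells of $J$ to $y$.

We also need an exit estimate. Let $I\subset[-1,1]$ be an interval of length at
most $20r$, and suppose that $(x-z)B(x)\ge0$ on $I$ for some $z\in\bar I$.
While $X\in I$, the process $(X-z)^2$ is at most $400r^2$ and has trend at
least $\e^2-40r\vt\ge\e^2/2$. So from any point of $I$ the exit occurs within
the time $1600r^2/\e^2$ with probability at least $1/2$. By the Markov
property, within a phase,
\begin{equation}
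\label{25}
\Pb\{X\mbox{ stays in }I\mbox{ for the next }\Delta/2\mbox{ units of time}\}
\le2^{-\lfloor cN^2\rfloor}=\eta .
\end{equation}

\medskip

{\it Step 5. One split.} Suppose that one cell is at $0$ and the others are
held in $7\le|x|\le8$. We count time from the beginning of the split. We use
three phases of length $\Delta$, with the following traps in the central zone:
\begin{enumerate}
\item $(\{0\},0)$;
\item $(\{-5\},-5)$ and $(\{5\},5)$, so that $b=0$ on $[-4,4]$;
\item $([-5,-10r],-5)$ and $([10r,5],5)$.
\end{enumerate}
Let $X$ start in the cell $0$. The next statements hold up to negligible
probability. In the first phase $|X|<3r$ by \eqref{24}, and $X$ hits $0$ before
$\Delta/2$, by \eqref{25} with $I=(0,3r)$, $z=3r$, or with the mirror image. At
the end of the second phase $|X|\le5+2r$ by \eqref{24}. In the third phase $X$
is outside $(-10r,10r)$ at some moment of the first half, by \eqref{25} with
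$z=0$. By (T) it then ends in one of the cells $\pm5$, where $\varphi=\pm1$.

We claim that for some constant $c_2\in(0,1)$
\begin{equation}
\label{26}
\left|\Ex_0\,\varphi(X_{3\Delta})\right|\le\eta,\qquad
\Ex_\vt\,\varphi(X_{3\Delta})\ge c_2\vt\e^{-2}-\eta .
\end{equation}
The process stays in $[-6,6]$, so with negligible error we may delete the traps
of the other cells. The function $S_0+b$ is then odd in $x$. By the strong
Markov property we may also assume that $X$ starts from $0$ at a moment of the
first phase. The first relation now follows by symmetry.

For the second, let $X^0$ be the solution with $\vt=0$. Let $X^1$ be the
solution in which $\vt$ acts during the second phase only. Then
$X^0\le X^1\le X$. The function
$w(y)=\Ex_0\left[\varphi(X_{3\Delta})\,|\,X_{2\Delta}=y\right]$ is odd and
nondecreasing, and $w(1)\ge1/2$ by (T).

Consider the event that $|X^0_\Delta|\le1$ and $|X^0|\le3$ during the second
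phase. On this event $X^1_{2\Delta}=X^0_{2\Delta}+\rho$, where
$\rho=\vt\Delta\le1$. Since $\e^2\Delta=c_1/4$ is a constant, the law of
$X^0_{2\Delta}$ restricted to this event has density at least $c$ on $[-1,1]$.
Therefore
\begin{align*}
\Ex_\vt\,\varphi(X_{3\Delta})&\ge\Ex\left[w(X^1_{2\Delta})-w(X^0_{2\Delta})
\right]\ge c\int_{-1}^1\left[w(y+\rho)-w(y)\right]\dd y\\
&=c\int_1^{1+\rho}w\,\dd y-c\int_{-1}^{-1+\rho}w\,\dd y\ge\frac{c\rho}2 .
\end{align*}
This proves \eqref{26}.

\medskip

{\it Step 6. The bound for $Y_t$.} Between operations the $i$-th cell is kept
at the point $-8+i/N$. To split it we proceed as follows. We move the cells
$j>i$ to the points $7+j/N$, beginning with the rightmost one. We move the cell
$i$ to $0$ and apply Step 5. Then, from left to right, we move every cell to
$-8+j/N$, where $j$ is its number after the merging.

Each move is a phase of length $50/\e$ in which the cells not involved are
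held. The interval of a move contains no other cell, except one with which the
moving cell is to be merged. An operation takes the time
$3\Delta+O(N/\e)$, and $N/\e=o(\Delta)$.

Before the first operation we move the single cell from $0$ to $-8+1/N$. After
the last one we move the right cell to $5$, so that $\varphi$ equals the value
of each final cell. We let this sequence of phases end at $T$. It then begins
after $t+\Delta/2$. All the preceding time is one phase with the trap
$(\{0\},0)$, so $\Pb_0\{|X_t|>2r\}=\eta$.

Put $\vt_1=\min(\e/\sqrt t,\e^2)$, $\beta=c_2\vt_1\e^{-2}$ and $G=G(\beta)$.
Operations preserve the order of cells. Hence the conditional mean of the final
value in ${\cal S}_d$ is a nondecreasing function of the current cell, and a
split with bias greater than $\beta$ can only increase it. Backward induction
over the operations, with the Markov property and \eqref{26}, gives for
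$|x|\le2r$
\begin{equation}
\label{27}
|u(t,x,0)|\le\eta,\qquad u(t,x,\vt_1)\ge G-\eta .
\end{equation}
Since $n\ge\max(1,c\e^2\tau)$, we have $n^{2/3}\e^{-2}\ge cH$. By \eqref{23},
\begin{equation}
\label{28}
G^2\ge c\min\left(1,\frac{n^{2/3}\vt_1^2}{\e^4}\right)
=c\min\left(1,\frac{n^{2/3}}{\e^2t}\right)\ge c\min\left(1,\frac Ht\right).
\end{equation}
Now \eqref{19} follows from \eqref{20}.

\medskip

{\it Step 7. The bound for $Z_t$.} We let a displacement of size $\e$ at time
$t$ decide whether the token enters the scheme. Put $t_1=t+2+\ln^2\e$, and on
$[0,t_1]$ take
$$
b=\lambda(s)\zeta(x),\qquad\lambda(s)=-1+2\chi(s-t)-\chi(s-t_1+1).
$$
Let $X_t\in[0,\e]$. Up to negligible probability $\vt s+\e W_s$ oscillates by
less than $1/4$ on $[t,t_1]$. Then $|X|\le3$, and once $|X|\ge1/2$ after $t+1$,
the process does not return to $[-\frac14,\frac14]$. If instead $|X|<1/2$ on
the whole of $[t+1,t_1-1]$, then $X$ solves a linear equation there, whose
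solution has final standard deviation at least $\e e^{\ln^2\e}/2$. So this has
negligible probability, and we may assume that $1/4\le|X_{t_1}|\le3$.

At $t_1$ we begin a phase with the traps of the third phase of Step 5. It
creates two cells and takes up all the spare time. Then we apply ${\cal S}_d$
to the right cell as in Step 6. The left cell is merged at the end with the
cell of value $-1$. Thus $u(t_1,y,\cdot)$ satisfies \eqref{27} for
$y\in[\frac14,3]$, and differs negligibly from $-1$ for $y\in[-3,-\frac14]$.

Start two solutions from $0$ and $\e$ at time $t$, with the same $W$. Let
$\pi_\vt$ be the probability that they have opposite signs at $t_1$. Since $u$
is nondecreasing in $x$,
\begin{align*}
u(t,\e,\vt_1)-u(t,0,\vt_1)&\ge\pi_{\vt_1}(1+G)-\eta,\\
u(t,\e,0)-u(t,0,0)&\le\pi_0+\eta .
\end{align*}
The parameter acts as a shift of $W$, and $G\ge c\vt_1\e^{-2}$ by \eqref{23}.
So Pinsker's inequality gives
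$|\pi_{\vt_1}-\pi_0|\le\vt_1\e^{-1}\sqrt{t_1-t}=o(G)$.

Further, $\pi_0\ge c$. Indeed, until it leaves $[-\frac12,\frac12]$, the
solution from $x$ equals $e^{\int_t^s\lambda}(x+\e\Gamma_s)$. Here $\Gamma$ is
a Gaussian martingale whose variance lies between two positive constants on
$[t+1,t_1]$. With probability at least $c$ we have $|\Gamma|\le1$ on $[t,t+1]$
and $-\frac34\le\Gamma\le-\frac14$ on $[t+1,t_1]$. On this event the two
solutions leave $[-\frac12,\frac12]$ on opposite sides.

Hence for $A=\e u'_x(t,\cdot,\cdot)$ we have $\e^{-1}\int_0^\e D\,\dd x\ge cG$,
and so $\e^{-1}\int_0^\e D^2\,\dd x\ge cG^2$. The function $D$ is bounded by
\eqref{10}. The assertion follows from \eqref{20}, \eqref{21} and \eqref{28}.
Theorem \ref{T2} is proved.

\bigskip

The order of this bound is attained by substitution. Let $\bar\vt_t$ be the
point of $\Theta$ which minimizes
$\bigl|X_t-\int_0^tS(\vt,s,X_s)\,\dd s\bigr|$. In the models \eqref{18} it is
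the one-step MLE of \cite{KZ} projected on $\Theta$.

\begin{theorem}
\label{T3}
For every model of ${\cal M}$, all small $\e$, $t\ge1$ and
$1\le\tau\le e^{1/\e^2}$, the approximations
$$
\hat Y_t=u(t,X_t,\bar\vt_t),\qquad
\hat Z_t=\e\sigma(t,X_t)\,u'_x(t,X_t,\bar\vt_t)
$$
satisfy
$$
\sup_{\vt\in\Theta}\Ex_\vt\left(|\hat Y_t-Y_t|^2+|\hat Z_t-Z_t|^2\right)\le
C\min\left(1,\frac{H_\e(\tau)}t\right).
$$
Consequently, for fixed $K$, small $\e$ and $1\le t,\tau\le\e^{-K}$ the
relation \eqref{5} holds with constants depending only on $L$ and $K$. If in
addition $\tau\ge\e^{-2}$, it holds for $Z_t$ too.
\end{theorem}
{\bf Proof.} The bound $C$ follows from \eqref{10}. Since $\dot S\ge1/L$,
$$
\left|\bar\vt_t-\vt\right|\le\frac{2L\e}t
\left|\int_0^t\sigma(s,X_s)\,\dd W_s\right|,\qquad
\Ex_\vt\left|\bar\vt_t-\vt\right|^4\le\frac{C\e^4}{t^2}.
$$
The estimate \eqref{15} applies to $X$ as well and gives $\Ex_\vt X_t^2\le C$.
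By \eqref{9} and the Cauchy--Schwarz inequality the risk is at most
$$
C\e^{-2}H\;\Ex_\vt\left[(1+|X_t|)^{2/3}\left|\bar\vt_t-\vt\right|^2\right]\le
\frac{CH}t .
$$
Together with Theorem \ref{T2} this gives the last two assertions.

\section{Discussion}

{\it One fixed trend.} The model in Theorem \ref{T2} depends on $\e$. Along a
sequence of noise levels one trend is enough. Fix an integer $K>2$ and put
$\tau_j=\e_j^{-K}$, $t_j=(\tau_j/\e_j)^{2/3}$, $T_j=t_j+\tau_j$, with $T_0=0$.
On $[T_{j-1},T_j]$ use the construction of Step 6 for $\e_j$, but with the trap
$([-9,9],0)$ in its first phase.

All these fields satisfy $xb\le0$ for $|x|\ge17/2$. So the solution with
$\vt=\e=0$ stays in $[-17/2,17/2]$. We can therefore choose $\e_j\to0$
successively so that $\Pb_0\{|X_{T_{j-1}}|\le9\}\ge0.9$ at the noise level
$\e_j$, and $t_j>T_{j-1}+50/\e_j$. Then $\Pb_0\{|X_{t_j}|\le2r\}\ge3/4$ by (T),
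and \eqref{20}, \eqref{27}, \eqref{28} apply. We obtain one smooth trend, free
of $\e$ and $T$, for which the minimax risk of estimating $Y_{t_j}$ with noise
$\e_j$ and horizon $T_j$ stays above a positive constant.

\bigskip

{\it On condition \eqref{7}.} Without confinement the exponent $2/3$ fails.
Take the linear example $\dd X_s=\vt\,\dd s+\e\,\dd W_s$ of \cite{KZ} with
$f=0$ and $\Phi=\varphi$. Let $\tau\ge\max(t,\e^{-2})$ and
$\vt_1=\e/\sqrt\tau$. For $|x|\le2\e\sqrt\tau$ we have
$$
u(t,x,\vt_1)-u(t,x,0)=\int\varphi'(y)\,
\Pb\left\{y-\e\sqrt\tau<x+\e W_\tau\le y\right\}\dd y\ge c .
$$
By \eqref{20} the minimax risk stays above a positive constant on the whole
first half of $[0,T]$, for every $T\ge2\e^{-2}$. In the class ${\cal M}$, on
polynomial horizons $T\ge2\e^{-2}$, the part of the interval lost to learning
has relative length of order at most $(\e^2T)^{-1/3}$.

\bigskip

{\it Homogeneous case.} The growth of $H$ beyond $\e^{-2}$ in the models
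\eqref{18} is due to the dependence of the trend on time. Consider a model of
${\cal M}$ with $S=S(\vt,x)$, $\sigma=1$ and $f=0$. We show that then the risk
of $\hat Y_t$ in Theorem \ref{T3} is at most $C/(\e^2t)$.

Let $p_s(x,y)$ and $\tilde p_s(x,y)$ be the transition densities for the trends
$S$ and $-S$. Then $V(s,y)=\int L(1+z^2)^{-1}\tilde p_{T-s}(z,y)\,\dd z$.
Decomposing both densities at the first passage through $y$, we get
$$
\int_t^Tp(s,y)V(s,y)\,\dd s\le\pi L\,\sup_{\ell>0}
\int_0^\ell p_s(y,y)\,\tilde p_{\ell-s}(y,y)\,\dd s .
$$
By the spectral representation both diagonal densities are nonincreasing in
time. Splitting the last integral at $\ell/2$, we bound it by
$4e\lambda P\tilde P$, where $P,\tilde P$ are their Laplace transforms at
$\lambda=1/\ell$.

Let $\psi_\pm$ be the positive increasing and decreasing solutions of
$\frac{\e^2}2\psi''+S\psi'=\lambda\psi$, and put
$\gamma_\pm=|\psi'_\pm(y)|/\psi_\pm(y)$. Then
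$P=2\e^{-2}(\gamma_++\gamma_-)^{-1}$ (see \cite{IM}, Chapter 4). For the trend
$-S$ the corresponding solutions are $|\psi'_\pm|\exp\{2\e^{-2}\int S\}$, so
$\tilde\gamma_\pm=2\lambda/(\e^2\gamma_\pm)$. Hence
$$
\lambda P\tilde P=\frac{2\gamma_+\gamma_-}{\e^2(\gamma_++\gamma_-)^2}\le
\frac1{2\e^2}.
$$
We use this on $|y|\le R$ in place of the H\"older inequality in \eqref{16} and
obtain $|\dot u|\le CR\e^{-2}$. The proof of Theorem \ref{T3} now gives the
stated bound.

\bigskip

{\it Open questions.} We have found the order of the risk, but not the
constant. For $Z_t$ with $\tau<\e^{-2}$ we state only an upper bound, and for
bounded $\tau$ it is weaker than the rate $\e^4$ of \cite{KZ}. The lower bound
is proved only for polynomial horizons, because the recursion of Step 3 loses a
constant factor at each level. Finally, the second estimate in \eqref{14} uses
the order of the real line, and we do not know the learning time for a
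multidimensional forward equation.

\begin{thebibliography}{99}

\bibitem{BGZ} Braverman, M., Garg, S. and Zamir, O. (2021) Tight space
complexity of the coin problem. {\it Proc. 62nd IEEE FOCS}; ECCC Report
TR21-083.

\bibitem{CK} Chernoyarov, O.V. and Kutoyants, Yu.A. (2020) Approximation of
BSDE with hidden forward equation and unknown volatility. arXiv:2010.07618.

\bibitem{DKPP} Dupuis, P., Katsoulakis, M.A., Pantazis, Y. and Plech\'a\v c, P.
(2016) Path-space information bounds for uncertainty quantification and
sensitivity analysis of stochastic dynamics. {\it SIAM/ASA J. Uncertain.
Quantif.}, 4, 80--111.

\bibitem{EPQ} El Karoui, N., Peng, S. and Quenez, M.C. (1997) Backward
stochastic differential equations in finance. {\it Math. Finance}, 7, 1--71.

\bibitem{GCH} Gao, Q., Chun, H.-M. and Horowitz, J.M. (2021) Thermodynamic
constraints on the nonequilibrium response of one-dimensional diffusions.
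arXiv:2112.05796.

\bibitem{IM} It\^o, K. and McKean, H.P. (1965) {\it Diffusion Processes and
Their Sample Paths.} Springer, Berlin.

\bibitem{K14} Kutoyants, Yu.A. (2014) Approximation of the solution of the
backward stochastic differential equation. Small noise, large sample and high
frequency cases. {\it Proc. Steklov Inst. Math.}, 287, 133--154.

\bibitem{K17} Kutoyants, Yu.A. (2015) On multi-step MLE-process for ergodic
diffusion. arXiv:1504.01869.

\bibitem{KZ} Kutoyants, Yu.A. and Zhou, L. (2013) On approximation of the
backward stochastic differential equation. arXiv:1305.3728.

\bibitem{LSU} Lady\v zenskaja, O.A., Solonnikov, V.A. and Ural'ceva, N.N.
(1968) {\it Linear and Quasi-linear Equations of Parabolic Type.} AMS,
Providence.

\bibitem{Si} Siegmund, D. (1976) The equivalence of absorbing and reflecting
barrier problems for stochastically monotone Markov processes. {\it Ann.
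Probab.}, 4, 914--924.

\end{thebibliography}

\end{document}
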